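# The Delay-Accuracy Trade-off of Information Constrained Network Utility Maximisation, to Within a Polylogarithmic Factor

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper studies how fast any distributed algorithm can solve a linearly constrained Network Utility Maximisation (NUM) problem to high accuracy over finite-rate links. There are $N$ agents with $m$ variables in total, connected by a known graph of noiseless links with symmetric rates. The constraints are public and rational, the utilities are private and smooth with a strongly concave sum, and local computation is unrestricted. Let $\Phi$ be the minimum, over all cuts, of the capacity of the cut divided by the rank with which the active constraints couple its two sides. For almost every linear term in the utilities, no algorithm asymptotically gains more than $\Phi$ bits of accuracy per round. We construct an algorithm that gains $\Omega(\Phi/(\log^2N\log m))$ bits per round whenever the optimum is nondegenerate, after a start-up delay that is independent of the accuracy. On trees, every rate below $\Phi$ is attained. The optimal asymptotic rate is thus fixed, up to a polylogarithmic factor, by the network and the active constraints, however badly the problem is conditioned. The method also yields a finite-time algorithm that solves network linear equations with integer data exactly, using quantised messages.

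## I. INTRODUCTION

Vehicles in a convoy, generators in a grid and users of a congested network must choose actions that are tied together by shared constraints. Such problems are commonly posed as network utility maximisation (NUM) [3]. In real-time applications the agents exchange only a few bits per round, so it is important to know how many rounds a given accuracy costs.

Philip, Alpcan, Jin and Palaniswami [1], extending [2], approached this question through the error decay exponent (EDE). They bounded the EDE of distributed gradient descent for a scalar quadratic problem, uniformly over quantisers. They also gave a finite-time algorithm with unquantised messages. Their bound concerns one algorithm, and involves its step-size, its weight matrix and the curvatures of the utilities. It leaves open which of these quantities limit every algorithm, and whether a bound of this kind can be attained.

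### A. Contributions

We study these questions for arbitrary rational linear constraints, on any known undirected network with symmetric rates. The utilities have bounded, Lipschitz Hessians and a strongly concave sum. The answer is expressed through

$$\Phi=\min_S\frac{r(S)}{\rho(S)},$$

where $r(S)$ is the capacity of the cut $S$, and $\rho(S)$ counts the independent active constraints that tie $S$ to the other agents.

1. For almost every linear term in the utilities, no algorithm asymptotically gains more than $\Phi$ bits of accuracy per round (Theorem 1).
2. At any nondegenerate optimum, accuracy $\epsilon$ is reached within $k_0+(\Gamma/\Phi)\log(1/\epsilon)$ rounds. Here $\Gamma=O(\log^2N\log m)$, and $k_0$ does not depend on $\epsilon$. On trees, $\Gamma$ can be taken arbitrarily close to one (Theorem 2, the main result).
3. If each agent has one variable, coupled only to those of its neighbours, and all links carry $r$ bits per round, then $r/2\le\Phi<r$ on every graph. This gives a quantised finite-time solver for network linear equations with integer data (Section VI).

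The condition number enters only $k_0$. For quadratic utilities with equality constraints, $k_0$ is polynomial in the problem size, the link rates and the logarithm of the condition number. The algorithm uses agent identities, and makes no attempt to save memory or local computation.

### B. Literature Review

The bit complexity of distributed optimisation goes back to [4]. Linear convergence under quantisation is established in [6], [7], and sharp rates for gradient methods with a single worker are given in [8]. These rates are inherited from an underlying iteration and deteriorate with its conditioning. Compressed Newton-type methods [9], [10] weaken this dependence when all agents share one variable and talk to a server.

The role of link capacities is studied in [11] for a single sum, and in [12] for stochastic optimisation of a shared variable. Both use tree packings, which for a single sum lose less than our general factor $\Gamma$. Cut bounds are shown to be approximately tight for certain functions of long data streams in [13]. Laplacian systems are solved in [14] using $N^{o(1)}(\sqrt N+D)\log(1/\epsilon)$ rounds with $O(\log N)$-bit messages, where $D$ is the diameter. We know of no earlier result that comes within a polylogarithmic factor of the optimal exponent for general constraints and general graphs.

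Several of our tools are borrowed. Theorem 1 is a volume argument of the kind used in [4], [5]. The function $\rho$ is the connectivity function of matroid theory, which gives the state dimension of linear codes on trees [15]. Factorisation (5) is recursive skeletonisation [16], and our clusters come from a well-linked decomposition [17]. Routing relies on [18]–[20]. Iterative refinement, residue arithmetic, identification of active constraints [23] and generic nondegeneracy [24] are standard. The new step is to combine these tools so that a single high-precision Newton step is spread over the capacity of the whole network.

### C. Notation

Logarithms are to base two. $\|\cdot\|$ is the Euclidean or spectral norm, and $\mathrm{ri}$ denotes relative interior. For a set $S$ of agents, $S^c$ is its complement and $\mathbf v_S$ collects the coordinates owned by $S$. The block $\mathbf K_{S^c,S}$ is defined likewise. $\mathbf K[X,Y]$ is the submatrix on the coordinate sets $X$ and $Y$.

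Section II gives the model, and Section III relates $\rho$ to the sensitivity of the optimum. The converse is proved in Section IV and the algorithm is developed in Section V. Section VI treats exact solution in finite time. Examples are discussed in Section VII, and Section VIII concludes the paper.

## II. SYSTEM MODEL AND PROBLEM FORMULATION

### A. Inter-Agent Communication Model

The agents form a connected undirected graph $\mathcal G=(\mathcal N,\mathcal E)$ with $N\ge2$ nodes. In each synchronous round, link $\{i,j\}$ carries $r_{ij}$ bits in each direction without error, where $r_{ij}$ is a positive integer. We write $r(S,S')$ for the total rate of the links between $S$ and $S'$, and $r(S)=r(S,S^c)$.

An *algorithm* specifies the messages and estimates of each agent as arbitrary measurable functions of the public data, its own utility and the bits it has received. The graph and the rates are public. To *publish* a string means to flood it to all agents. This takes at most $N$ rounds per bit.

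### B. The Optimisation Problem

Agent $i$ owns $\mathbf y_i\in\mathbb R^{d_i}$, with $d_i\ge1$, and a private utility $f_i$. Let $m=\sum_i d_i$. The problem is

$$\text{maximise } F(\mathbf y)=\sum_{i=1}^N f_i(\mathbf y_i)\quad\text{subject to }\mathbf y\in\mathcal P,\tag{1}$$

where $\mathcal P\subseteq\mathbb R^m$ is a public, nonempty polyhedron with rational data. Shared variables are modelled by local copies that are constrained to be equal.

*Assumption 1:* There are public constants $\mu\in(0,1]$, $\Lambda\ge0$, $R>0$ and a public point $\mathbf y^\circ\in\mathcal P$ such that:

(i) $\|\nabla^2f_i\|\le1$ everywhere, and $\nabla^2f_i$ is $\Lambda$-Lipschitz;

(ii) $F$ is $\mu$-strongly concave on the affine hull of $\mathcal P$;

(iii) $\|\nabla F(\mathbf y^\circ)\|\le R$.

The bound $1$ in (i) is a normalisation, so $1/\mu$ is the condition number. The individual utilities need not be concave.

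Agent $i$ must estimate its block of the optimum $\mathbf y^*$. The stacked error after round $k$ is $\mathbf e_k$. For random data, the EDE of [1], [2] is $\liminf_k\frac1k\log E\|\mathbf e_k\|^2$.

Let $\mathcal F$ be the face of $\mathcal P$ with $\mathbf y^*\in\mathrm{ri}\,\mathcal F$, and let $\mathcal L$ be the subspace parallel to $\mathcal F$. The normal cone $\mathcal U_{\mathcal F}$ of this face spans $\mathcal L^\perp$ and contains $\nabla F(\mathbf y^*)$. The optimum is *nondegenerate* if $\nabla F(\mathbf y^*)\in\mathrm{ri}\,\mathcal U_{\mathcal F}$. This always holds when $\mathcal P$ is affine.

We denote by $\boldsymbol\Pi$ the orthogonal projector onto $\mathcal L$. Its entries are rational, and $q$ denotes their least common denominator.

*Definition 1:* Let $\mathcal L_S$ consist of the vectors of $\mathcal L$ that vanish outside $S$. The *coupling rank* of $S$ and the *cut rate* are

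$$\rho(S)=\dim\mathcal L-\dim\mathcal L_S-\dim\mathcal L_{S^c},\qquad \Phi=\min_{S:\,\rho(S)>0}\frac{r(S)}{\rho(S)}.\tag{2}$$

We set $\Phi=\infty$ if $\rho$ vanishes identically.

If $\mathbf G=[\mathbf G_S\ \mathbf G_{S^c}]$ is the matrix of active constraints, then $\mathcal L=\ker\mathbf G$ and

$$\rho(S)=\operatorname{rank}\mathbf G_S+\operatorname{rank}\mathbf G_{S^c}-\operatorname{rank}\mathbf G.$$

## III. SENSITIVITY OF THE OPTIMUM

Let $\mathbf A$ be symmetric, block diagonal with one block per agent, and positive definite on $\mathcal L$. Let the columns of $\mathbf P$ be an orthonormal basis of $\mathcal L$, and put

$$\mathbf K(\mathbf A)=\mathbf P(\mathbf P^T\mathbf A\mathbf P)^{-1}\mathbf P^T.\tag{3}$$

Then $\mathbf K(\mathbf A)\mathbf g$ is the unique $\mathbf v\in\mathcal L$ with $\mathbf g-\mathbf A\mathbf v\in\mathcal L^\perp$. The ranks of the off-diagonal blocks of this matrix do not depend on $\mathbf A$.

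*Lemma 1:* For every $S$, $\operatorname{rank}\mathbf K(\mathbf A)_{S^c,S}=\rho(S)$.

*Proof:* Let $m_S=\sum_{i\in S}d_i$, and let $\mathbf g$ vanish outside $S$. It lies in the kernel of the block exactly when $\mathbf g=\mathbf A\mathbf v+\mathbf u$ with $\mathbf v\in\mathcal L_S$ and $\mathbf u\in\mathcal L^\perp$. Since $\mathbf A$ is block diagonal, $\mathbf u$ then vanishes outside $S$. The kernel is therefore $\mathbf A\mathcal L_S+(\mathcal L^\perp)_S$.

By positive definiteness, this sum is direct and its first term has dimension $\dim\mathcal L_S$. The second term is the orthogonal complement, in $\mathbb R^{m_S}$, of $\{\mathbf v_S:\mathbf v\in\mathcal L\}$. It has dimension $m_S-\dim\mathcal L+\dim\mathcal L_{S^c}$. Hence the kernel has dimension $m_S-\rho(S)$. □

For $\mathbf c\in\mathbb R^m$, the *$\mathbf c$-instance* is problem (1) with utilities $f_i(\mathbf y_i)+\mathbf c_i^T\mathbf y_i$.

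*Lemma 2:* Under Assumption 1(i)–(ii), the $\mathbf c$-instance has a nondegenerate optimum for almost every $\mathbf c$.

*Proof:* A degenerate $\mathbf c$ equals $\mathbf u-\nabla F(\mathbf y)$, where $\mathbf y$ lies in some face $\mathcal F$ and $\mathbf u$ lies in the relative boundary of $\mathcal U_{\mathcal F}$. These pairs form finitely many polyhedra of dimension at most $m-1$. Their image under a Lipschitz map has measure zero. □

## IV. LIMITS IMPOSED BY QUANTISED COMMUNICATION

### A. A Bound for All Algorithms

*Theorem 1:* Fix any algorithm and any utilities satisfying Assumption 1(i)–(ii). For almost every $\mathbf c$, the error on the $\mathbf c$-instance satisfies

$$\liminf_{k\to\infty}\tfrac1k\log\|\mathbf e_k\|\ge-\Phi,$$

where $\Phi$ is the cut rate of that instance. If $\mathcal P$ is affine and $\Phi<\infty$, then also:

(a) the EDE is at least $-2\Phi$ whenever $\mathbf c$ has a probability density;

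(b) if $\|\mathbf e_k\|\le\epsilon$ for all $\mathbf c$ in a given ball, then $k\ge(\log(1/\epsilon)-C')/\Phi$, where $C'$ depends on neither $\epsilon$ nor the algorithm.

### B. Proof of Theorem 1

Fix a face $\mathcal F$ and a set $S$ whose coupling rank $\rho$ for this face is positive. Let $\psi(\mathbf c)$ maximise $F(\mathbf y)+\mathbf c^T\mathbf y$ over the affine hull of $\mathcal F$. It equals $\mathbf y^*$ whenever $\mathbf y^*\in\mathrm{ri}\,\mathcal F$. By the implicit function theorem, $\psi$ is continuously differentiable, with Jacobian $\mathbf K(-\nabla^2F(\psi(\mathbf c)))$.

Fix $\mathbf c_{S^c}$. By Lemma 1, the map $\mathbf c_S\mapsto\psi(\mathbf c)_{S^c}$ has rank $\rho$ everywhere. At any point, choose a nonsingular $\rho\times\rho$ minor of its Jacobian. Replacing the $\rho$ chosen inputs by the $\rho$ chosen outputs is a local diffeomorphism. So the point has a bounded neighbourhood $O$ in which the preimage of any ball of radius $\epsilon$ has volume at most $C_O\epsilon^\rho$.

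The estimates of $S^c$ after round $k$ are determined by the $k\,r(S)$ bits that have entered $S^c$. They take at most $2^{k\,r(S)}$ values. Denoting them by $\hat{\mathbf y}_{S^c}(k)$, we obtain

$$\mathrm{vol}\{\mathbf c_S\in O:\|\hat{\mathbf y}_{S^c}(k)-\psi(\mathbf c)_{S^c}\|\le\epsilon\}\le C_O\,2^{k\,r(S)}\epsilon^\rho.\tag{4}$$

For $\epsilon=2^{-k\theta}$ with $\theta>r(S)/\rho$, the right side is summable in $k$. Apply the Borel–Cantelli lemma on a countable cover by such neighbourhoods, and then Fubini's theorem. For almost every $\mathbf c$, the distance in (4) exceeds $2^{-k\theta}$ for all large $k$. Taking all faces, all cuts and all rational $\theta$ proves the first claim.

If $\mathcal P$ is affine, $\Phi$ does not depend on $\mathbf c$. For every $\theta>\Phi$ we have $2^{2k\theta}\|\mathbf e_k\|^2\to\infty$ almost surely, and Fatou's lemma gives (a). For (b), take a minimising cut, fix $\mathbf c_{S^c}$ at the centre of the ball, and choose $O$ inside that section of the ball. The left side of (4) is then $\mathrm{vol}\,O$. □

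## V. AN ALGORITHM THAT APPROACHES THE BOUND

*Theorem 2:* There is an algorithm, depending only on public data, with the following property. For every instance that satisfies Assumption 1 and has a nondegenerate optimum, there is a finite $k_0$ such that, for all $0<\epsilon\le1$,

$$\|\mathbf e_k\|\le\epsilon\quad\text{whenever}\quad k\ge k_0+\frac{\Gamma}{\Phi}\log\frac1\epsilon.$$

With an absolute constant $C$, one can take:

(a) $\Gamma=C\log^2N\log m$ on every graph;

(b) $\Gamma=1+\delta$, for any prescribed $\delta\in(0,1]$, if $\mathcal G$ is a tree;

(c) $\Gamma=C\log N$ on every graph, if $\mathcal P$ is affine and the utilities are quadratic with public rational Hessians.

If $\mathcal P$ is affine, $k_0$ depends only on public data. If also $\Lambda=0$, then in (a) and (b) it is polynomial in $m$, $\max r_{ij}$, $\log q$, $\log(1/\mu)$, $\log(2+R)$ and, in (b), $1/\delta$.

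For (a) and (b), the agents publish an approximate Hessian once and then take Newton steps. Each step applies a matrix of the form (3), which is in general dense. The steps depend on one another, so we make each single step use the network efficiently. This is the purpose of the next result.

*Proposition 1:* Let $0<\Phi<\infty$. Let $\mathbf K$ be a public symmetric $m\times m$ matrix with $\|\mathbf K\|\le1$ and $\operatorname{rank}\mathbf K_{S^c,S}\le r(S)/\Phi$ for all $S$. Suppose that the agents hold the blocks of a vector $\mathbf g$ with $\|\mathbf g\|\le1$.

For every integer $b\ge b_0$, they can compute their blocks of a vector within $2^{-b}$ of $\mathbf K\mathbf g$ in $O(\log^2N\log m)\,b/\Phi$ rounds. On a tree, $(1+\delta)b/\Phi$ rounds suffice. The threshold $b_0$ is polynomial in $m$, $\Phi$ and, for trees, $1/\delta$.

### A. Proof of Proposition 1 on General Graphs

We factor $\mathbf K$ into a few block diagonal matrices whose blocks lie in well-connected clusters. We then apply each block by residue arithmetic. All choices below depend only on public data. Take $b_0=m^2+\Phi N^5$.

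*Step 1: Clusters.* Let $X$ be a nonempty set of coordinates, and let $\pi(S)$ count those owned by $S$. Put $\varphi=\Phi/(4\log N)$. Start with the single cluster $\mathcal N$. Split a cluster $\mathcal C$ into $S$ and $\mathcal C\setminus S$ whenever

$$r(S,\mathcal C\setminus S)<\varphi\min\{\pi(S),\pi(\mathcal C\setminus S)\},$$

and stop when no such split exists.

Charge the rate of each split evenly to the coordinates of $X$ on the side with fewer agents. Each charge is at most $\varphi$, and each coordinate is charged at most $\log N$ times. A link between final clusters leaves two of them. Hence

$$\sum_{\mathcal C}r(\mathcal C)\le2\varphi|X|\log N=\Phi|X|/2.$$

*Step 2: Factorisation.* Let $X_{\mathcal C}$ be the part of $X$ in cluster $\mathcal C$. The matrix $\mathbf K[X_{\mathcal C},X\setminus X_{\mathcal C}]$ is a submatrix of $\mathbf K_{\mathcal C,\mathcal C^c}$, so its rank $s$ is at most $r(\mathcal C)/\Phi$.

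Fix $s$ independent columns of this matrix. Choose $s$ rows $X'_{\mathcal C}$ that maximise the absolute determinant on these columns. By Cramer's rule,

$$\mathbf K[X_{\mathcal C},X\setminus X_{\mathcal C}]=\mathbf V_{\mathcal C}\,\mathbf K[X'_{\mathcal C},X\setminus X_{\mathcal C}],$$

where $\mathbf V_{\mathcal C}$ has entries in $[-1,1]$.

Let $X'=\bigcup X'_{\mathcal C}$ and $\mathbf V=\bigoplus\mathbf V_{\mathcal C}$. For distinct clusters $\mathcal C$ and $\mathcal C'$, symmetry gives $\mathbf K[X_{\mathcal C},X_{\mathcal C'}]=\mathbf V_{\mathcal C}\mathbf K[X'_{\mathcal C},X'_{\mathcal C'}]\mathbf V_{\mathcal C'}^T$. Together with Step 1, this yields

$$\mathbf K[X,X]=\mathbf D+\mathbf V\,\mathbf K[X',X']\,\mathbf V^T,\qquad |X'|\le|X|/2,\tag{5}$$

where $\mathbf D$ is block diagonal over the clusters, with entries bounded by $1+m^2$.

Start with all coordinates and repeat Steps 1 and 2 on $X'$. The clusters are chosen afresh at each level. This is possible because the remaining matrix is always a principal submatrix of $\mathbf K$, and so inherits the rank bound on every cut. After $H\le1+\log m$ levels, no coordinate remains.

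Thus $\mathbf K\mathbf g=\mathbf h_0$, where $\mathbf g_0=\mathbf g$, the vector $\mathbf h_H$ is empty, and

$$\mathbf g_{l+1}=\mathbf V_l^T\mathbf g_l,\qquad \mathbf h_l=\mathbf D_l\mathbf g_l+\mathbf V_l\mathbf h_{l+1}.$$

Each vector entry is stored by the owner of its coordinate. There are at most $3H$ products, each block diagonal over the clusters of its level.

Round all matrix entries and all intermediate vectors to multiples of $2^{-b'}$. The exact matrices have absolute row sums at most $2m^3$. So all values are at most $m^{O(H)}$, and the final error is at most $m^{O(H)}2^{-b'}$. It suffices to take $b'=b+O(\log^2m)$. After scaling, every product has integer factors of magnitude at most $2^\beta$, where $\beta=O(b)$.

*Step 3: One product in one cluster.* Let $n=\pi(\mathcal C)\ge1$, and pad the block with zeros to size $n\times n$. For $a=1,\dots,n$, let $p_a$ be the least power of the $a$-th prime that is at least $2^{(2\beta+\log m+2)/n}$. These moduli are pairwise coprime, and their product exceeds twice the magnitude of any output. Each residue fits in $w=O(b/n+\log m)=O(b/n)$ bits.

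The owner of coordinate $a$ is responsible for the modulus $p_a$. It receives every input modulo $p_a$, computes the whole product modulo $p_a$, and returns each output residue to the owner of that output. The Chinese remainder theorem then gives the exact outputs. We therefore need two exchanges, in each of which every coordinate sends $w$ bits to every other.

*Step 4: Routing.* Since no split was possible in Step 1, the demand across any $S\subset\mathcal C$, in each direction, is

$$w\,\pi(S)\pi(\mathcal C\setminus S)\le wn\min\{\pi(S),\pi(\mathcal C\setminus S)\}\le\frac{wn}{\varphi}\,r(S,\mathcal C\setminus S).$$

We use the approximate max-flow min-cut theorem [18], [19]. *In an undirected graph with at most $N$ nodes, suppose that the demand across every cut is at most $\tau$ times its capacity. Then the demands can be routed fractionally so that each link carries at most $O(\tau\log N)$ times its capacity.*

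Apply it to the subgraph induced by $\mathcal C$, using each path in both directions. Each direction of link $e$ then carries at most $O(b\log^2N/\Phi)\,r_e$ bits. By flow decomposition, at most $N^4$ simple paths are needed.

Divide the data on each path into $N$ equal packets, rounding their lengths up. In every stage, send one new packet and advance the earlier ones by one hop. After $2N$ stages all packets have arrived. In one stage, a link carries at most $1/N$ of its total load, plus $N^4$ bits. Hence an exchange takes $O(b\log^2N/\Phi+N^5)$ rounds, and the second term is absorbed because $b\ge\Phi N^5$.

Clusters of the same level use disjoint links and work simultaneously. Summing over the $3H$ products proves the first claim. □

### B. Proof of Proposition 1 on Trees

For a directed link $(i,j)$, let $S$ be the set of agents on the side of $i$, and put $\mathbf w_{ij}=\mathbf K_{S^c,S}\,\mathbf g_S$. This vector lies in the range $\mathcal W_{ij}$ of $\mathbf K_{S^c,S}$, a public subspace of dimension at most $r_{ij}/\Phi$. With $\mathcal N_i$ the set of neighbours of $i$,

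$$\mathbf w_{ij}=\mathbf K_{S^c,i}\,\mathbf g_i+\sum_{l\in\mathcal N_i\setminus\{j\}}(\mathbf w_{li})_{S^c},\qquad(\mathbf K\mathbf g)_i=\mathbf K_{i,i}\,\mathbf g_i+\sum_{l\in\mathcal N_i}(\mathbf w_{li})_i.\tag{6}$$

Let $J=\lceil\sqrt{b+3\log m}\,\rceil$ and $\hat{\mathbf w}^0_{ij}=0$. For $t=1,\dots,J$, agent $i$ evaluates the first formula in (6) on the approximations $\hat{\mathbf w}^t_{li}$ and projects the result onto $\mathcal W_{ij}$. It rounds the coordinates, in a public orthonormal basis, to multiples of $2^{-tJ}$. This gives $\hat{\mathbf w}^t_{ij}$. Induction from the leaves shows that

$$\|\hat{\mathbf w}^t_{ij}-\mathbf w_{ij}\|\le|S|\sqrt m\,2^{-tJ}\le m^22^{-tJ},$$

and this also holds for $t=0$.

The increment $\hat{\mathbf w}^t_{ij}-\hat{\mathbf w}^{t-1}_{ij}$ thus needs $J+O(\log m)$ bits per coordinate. It can be sent in a stage of at most $(J+O(\log m))/\Phi+1$ rounds. If the longest simple path ending with $(i,j)$ has $h$ links, send this increment in stage $t+h-1$. Its inputs have arrived by then.

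After $J+N$ stages, the second formula in (6) gives $\mathbf K\mathbf g$ with error at most $m^32^{-J^2}\le2^{-b}$. The total time is at most $(J+N)(J+O(\log m)+\Phi)/\Phi$. This is at most $(1+\delta)b/\Phi$ once $b$ exceeds a polynomial in $m$, $\Phi$ and $1/\delta$. □

### C. Restoring Exact Feasibility

A quantised Newton step slightly violates the constraints, and no agent can see the violation locally. It can be removed at a cost that does not depend on the accuracy. This is where rational constraints are needed.

*Lemma 3:* Let $\mathbf Q$ be $\boldsymbol\Pi$ or $\mathbf I-\boldsymbol\Pi$, and let $\mathbf Q$ and $\tau>0$ be public. Suppose that the agents hold the blocks of $\mathbf v$, with $\|\mathbf Q\mathbf v\|\le2\tau$. By publishing $O(m\log(qm))$ bits, they can compute their blocks of a vector $\mathbf v'$ with $\mathbf Q\mathbf v'=0$ and $\|\mathbf v'-\mathbf v\|\le2m\tau$.

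*Proof:* Round $\mathbf v/\tau$ to the nearest integer vector $\mathbf z$. The integer vector $q\mathbf Q\mathbf z$ has norm at most $q(2+\sqrt m/2)<2qm$. It is therefore determined by $\mathbf z$ modulo $4qm$. The agents publish these residues and set $\mathbf v'=\tau(\mathbf z-\mathbf Q\mathbf z)$. Then $\mathbf Q\mathbf v'=0$ and $\|\mathbf v'-\mathbf v\|\le(2+\sqrt m)\tau\le2m\tau$. □

### D. Proof of Theorem 2(a) and (b)

*Start-up.* Put $\mathbf x^0=\mathbf y^\circ$ and $\eta_t=(R/\mu)(1-\mu/2)^t$. Strong concavity gives $\|\mathbf x^0-\mathbf y^*\|\le\eta_0$. In iteration $t$, the agents publish an approximation $\hat{\mathbf g}$ of $\nabla F(\mathbf x^t)$ with error at most $\mu\eta_t/2$. All agents compute $\mathbf z^t=\mathbf x^t+\hat{\mathbf g}$ and its projection $\mathbf x^{t+1}$ onto $\mathcal P$.

The exact projected gradient step is a $(1-\mu)$-contraction on $\mathcal P$. Hence $\|\mathbf x^t-\mathbf y^*\|\le\eta_t$ for all $t$. In particular, the gradients obey a public bound, so each iteration needs finitely many bits. Moreover,

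$$\|\mathbf z^t-\mathbf z^*\|\le3\eta_t,\qquad\text{where }\mathbf z^*=\mathbf y^*+\nabla F(\mathbf y^*).$$

The cells $\mathrm{ri}\,\mathcal F+\mathrm{ri}\,\mathcal U_{\mathcal F}$ of the different faces are open. They are disjoint, since each projects onto the relative interior of its own face. By nondegeneracy, $\mathbf z^*$ lies in the cell of the optimal face. So for all large $t$, the closed ball of radius $3\eta_t$ about $\mathbf z^t$ lies in one cell. The agents can check this condition. As the ball contains $\mathbf z^*$, they then know the optimal face, and with it $\mathcal L$, $q$ and $\Phi$.

If $\Phi=\infty$, then $\mathcal L=\bigoplus_i\mathcal L_{\{i\}}$. The problem separates on the affine hull of $\mathcal F$, and each agent computes $\mathbf y_i^*$ by itself.

Otherwise, the agents fix an integer $b$, specified below. They continue until the ball lies in the cell and $\sigma_0=6\eta_t$ satisfies

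$$6\Lambda\sigma_0/\mu\le2^{-b-1}.\tag{7}$$

They split $\mathbf z^t=\mathbf y^0+\mathbf u^0$, with $\mathbf y^0\in\mathcal F$ and $\mathbf u^0\in\mathcal L^\perp$. By orthogonality, $\mathbf y^0$ and $\mathbf u^0$ are within $3\eta_t$ of $\mathbf y^*$ and $\nabla F(\mathbf y^*)$, respectively. Thus $\|\nabla F(\mathbf y^0)-\mathbf u^0\|\le\sigma_0$.

Finally, they publish a symmetric block diagonal matrix $\mathbf A$ within $2^{-b-1}$ of $-\nabla^2F(\mathbf y^0)$. We require $2^b\ge28m/\mu$. Then $\|\mathbf A\|\le2$, and $\mathbf K=\mathbf K(\mathbf A)$ exists and has norm at most $2/\mu$.

*Refinement.* The agents maintain their blocks of $\mathbf y$ and $\mathbf u$, and a public number $\sigma\le\sigma_0$, such that

$$\mathbf y\in\mathbf y^*+\mathcal L,\qquad\mathbf u\in\mathcal L^\perp,\qquad\|\nabla F(\mathbf y)-\mathbf u\|\le\sigma.\tag{8}$$

This holds for $(\mathbf y^0,\mathbf u^0,\sigma_0)$. Both $\mathbf u$ and $\nabla F(\mathbf y^*)$ are orthogonal to $\mathbf y-\mathbf y^*$, so strong concavity gives $\|\mathbf y-\mathbf y^*\|\le\sigma/\mu$. Agent $i$ reports $\mathbf y_i$ as its estimate.

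Put $\tau=2^{1-b}\sigma/\mu$. One step is as follows.

1. Each agent computes its block of $\mathbf g=\nabla F(\mathbf y)-\mathbf u$.
2. By Lemma 1, Proposition 1 applies to $\mu\mathbf K/2$ and $\mathbf g/\sigma$. The agents obtain $\mathbf v$ with $\|\mathbf v-\mathbf K\mathbf g\|\le\tau$.
3. Each agent computes its block of $\mathbf w=\mathbf g-\mathbf A\mathbf v$. By (3), $\|(\mathbf I-\boldsymbol\Pi)\mathbf v\|\le\tau$ and $\|\boldsymbol\Pi\mathbf w\|\le2\tau$.
4. Lemma 3 gives $\mathbf v'\in\mathcal L$ and $\mathbf w'\in\mathcal L^\perp$, within $2m\tau$ of $\mathbf v$ and $\mathbf w$. The agents replace $(\mathbf y,\mathbf u)$ by $(\mathbf y+\mathbf v',\mathbf u+\mathbf w')$.

We have $\|\mathbf v'\|\le2\sigma/\mu+(1+2m)\tau\le4\sigma/\mu$. So the segment from $\mathbf y$ to $\mathbf y+\mathbf v'$ stays within $6\sigma_0/\mu$ of $\mathbf y^0$. Let $\bar{\mathbf A}$ be the average of $-\nabla^2F$ over this segment. By (7), $\|\mathbf A-\bar{\mathbf A}\|\le2^{-b}$. The new residual is

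$$\mathbf g-\bar{\mathbf A}\mathbf v'-\mathbf w'=\mathbf A(\mathbf v-\mathbf v')+(\mathbf A-\bar{\mathbf A})\mathbf v'+(\mathbf w-\mathbf w').$$

Its norm is at most $6m\tau+2^{2-b}\sigma/\mu\le(14m/\mu)2^{-b}\sigma$. Hence (8) holds again, with $\sigma$ multiplied by $(14m/\mu)2^{-b}\le1/2$.

*Delay.* Each step gains $b-\log(14m/\mu)$ bits of accuracy. It takes the time in Proposition 1, plus $O(Nm\log(qm))$ rounds for Lemma 3. Note that $1/m\le\Phi\le N^2\max r_{ij}$. Choose $b\ge b_0$ so large that both $\log(14m/\mu)$ and $\Phi$ times the added rounds are at most $\delta b$. A value polynomial in $m$, $\max r_{ij}$, $\log q$, $\log(1/\mu)$ and $1/\delta$ suffices. Taking $\delta=1/2$ proves (a), and rescaling $\delta$ proves (b).

The delay $k_0$ covers the start-up, one incomplete step, and the steps needed to bring $\sigma/\mu$ below one. If $\mathcal P$ is affine, the only cell is $\mathbb R^m$, so $k_0$ depends only on public data. If also $\Lambda=0$, then (7) is automatic. The agents skip the gradient iterations and start from $(\mathbf y^\circ,0,R)$. Only $\mathbf A$ has to be published, which takes $O(m^2(b+\log m))$ bits. This gives the polynomial bound on $k_0$. □

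### E. Proof of Theorem 2(c)

Assume $\Phi<\infty$, as the other case is treated above. Now $\mathbf y^*=\mathbf y^\circ+\mathbf K\mathbf g$, where $\mathbf g=\nabla F(\mathbf y^\circ)$, and $\mathbf K=\mathbf K(-\nabla^2F)$ is public and rational.

We use Räcke's theorem [20]. *There are finitely many trees $T$, with positive weights $\lambda_T$ summing to one, whose leaves are the agents. Each inner node is assigned to an agent, and each tree edge $t$ to a path of $\mathcal G$ between the agents at its ends. If $S_t$ is the set of leaves on one side of $t$, then every link $e$ satisfies*

$$\sum_T\lambda_T\sum_{t\in T:\ e\in\mathrm{path}(t)}r(S_t)\le O(\log N)\,r_e.$$

Expand $\mathbf g=R\sum_{s\ge1}2^{-s\beta}\mathbf z_s$, where the digits $\mathbf z_s$ are integer vectors with entries bounded by $2^\beta$. Recursion (6) computes $\mathbf K\mathbf z_s$ exactly on any of the trees. The message on edge $t$ is determined by $\rho(S_t)$ of its entries. These have a fixed denominator, and their size is at most a fixed multiple of $2^\beta$. For large $\beta$, the message therefore needs at most $2\beta\rho(S_t)\le2\beta\,r(S_t)/\Phi$ bits.

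Group the digits into batches of $J\ge1/\min\lambda_T$, and give tree $T$ at most $2\lambda_TJ$ digits of each batch. One batch puts $O(\log N)J\beta r_e/\Phi$ bits on each direction of link $e$.

Schedule the transmissions of a batch in finitely many stages, respecting their dependencies, and start a new batch in every stage. A stage then contains at most one copy of each transmission. For large $\beta$, it lasts $O(\log N)J\beta/\Phi$ rounds. After a fixed delay, every stage completes a batch and gains $J\beta$ bits of accuracy. □

## VI. EXACT SOLUTION IN A FINITE NUMBER OF ROUNDS

Call a problem *locally coupled* if agent $i$ has one unconstrained scalar variable $x_i$, and $f_i$ depends on $x_i$ and the variables of its neighbours. The block $\mathbf y_i$ consists of copies of these variables, so $m\le N^2$. In this section all links have rate $r$.

*Corollary 1:* For a locally coupled problem on any graph, $r/2\le\Phi<r$. Under Assumption 1, accuracy $\epsilon$ is reached in $k_0+O(\log^3N\log(1/\epsilon)/r)$ rounds. In the worst case, every algorithm needs at least $\log(1/\epsilon)/r-O(1)$ rounds as $\epsilon\to0$.

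*Proof:* By (2), $\rho(S)$ counts the variables that have copies on both sides of the cut. This is the number of agents incident to a link of the cut. It is at most twice the number of such links, and equals $|\mathcal N_i|+1$ for $S=\{i\}$. Apply Theorem 2(a), and Theorem 1(b) with $F(\mathbf y)=-\|\mathbf y-\mathbf y^\circ\|^2/2$. □

The finite-time algorithm of [1] solves $(\mathbf I-(\mathbf I+\alpha\,\mathbf{Diag}(\mathbf a))\mathbf W)\mathbf x=\alpha\mathbf c$ using about $2N$ real-valued messages per link. The next result solves every integer system with this sparsity pattern using quantised messages.

*Corollary 2:* Let $\mathbf M\mathbf x=\mathbf h$ be an $N\times N$ system with integer entries of magnitude at most $2^B$. Suppose that $\mathbf M_{ij}=0$ unless $i=j$ or $\{i,j\}\in\mathcal E$, and that agent $i$ knows only the $i$-th equation. Let $B$ be public, together with a lower bound $s\in(0,1]$ on the singular values of $2^{-B}\mathbf M$. Then every agent $i$ obtains $x_i$ exactly within

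$$O\big(N(B+\log N)\log^3N/r\big)+\mathrm{poly}(N,r,\log(1/s))$$

rounds.

*Proof:* Take $f_i=-2^{-2B}\big(\sum_j\mathbf M_{ij}x_j-h_i\big)^2/(2N)$, written in the copies of agent $i$. Assumption 1 holds with $\Lambda=0$, $\mu=s^2/N^2$, $\mathbf y^\circ=0$ and $R=1$. The projector $\boldsymbol\Pi$ averages the copies of each variable, so $q$ divides $N!$.

By Cramer's rule and Hadamard's inequality, each $x_i$ has denominator at most $\Delta=(2^B\sqrt N)^N$. Two distinct such fractions differ by at least $\Delta^{-2}$. Accuracy $\Delta^{-2}/3$ therefore identifies $x_i$. Corollary 1 and the polynomial bound on $k_0$ complete the proof. □

*Remark 1:* For fixed $s$, the second term does not grow with $B$. For long input words, each link thus carries $O(N\log^3N)$ words of the input length, even when the system has $N^2$ private coefficients.

## VII. EXAMPLES AND DISCUSSION

*Convoys.* In the problem of [1], all vehicles agree on one velocity. Then $\rho(S)=1$ for every cut, and $\Phi$ is the minimum cut capacity. Suppose that the vehicles communicate along a line, and that the linear terms have a density with bounded support. Theorems 1 and 2(b) show that the infimum of the EDE over all algorithms is exactly $-2\min r_{ij}$. The curvatures and the length of the convoy do not affect it.

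*Resource allocation.* With capacity constraints as in [3], $\rho(S)$ is at most the number of saturated resources used on both sides of the cut. Slack resources do not enter $\Phi$, and resources used on one side only do not enter this bound.

*One tree is not enough.* Consider a locally coupled problem on a bounded-degree expander. Every spanning tree has a link with $\Omega(N)$ agents on each side, and this cut has $\rho(S)=\Omega(N)$. By Theorem 1, an algorithm confined to that tree gains only $O(r/N)$ bits per round. Corollary 1 gives $\Omega(r/\log^3N)$.

*The remaining gap.* Suppose that the constraints equate disjoint pairs of variables, and that each variable has utility $-y^2/2+cy$. Solving (1) then amounts to exchanging the two values of $c$ in every pair. This is a multiple unicast problem, and $\Phi$ is its sparsest cut. On bounded-degree expanders with one pair for every two agents, routing achieves only $O(\Phi/\log N)$ [21]. Improving Theorem 2(c) to $\Gamma=o(\log N)$ would thus give coding an unbounded advantage over routing in undirected networks, the question raised in [22]. We do not determine whether the factors in (a) and (c) can be reduced.

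## VIII. CONCLUSION

We studied smooth, strongly concave NUM problems with rational linear constraints on known undirected networks with symmetric rates. For almost every linear term, the best asymptotic convergence rate equals the cut rate $\Phi$ up to a factor $O(\log^2N\log m)$, and its supremum on trees is exactly $\Phi$. The algorithm pays for poor conditioning only in its start-up delay, and it also solves integer network linear equations exactly in finite time.

These results concern high accuracy. The start-up delay is large and has not been optimised, so gradient iterations may be preferable when modest accuracy suffices or memory is scarce.
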